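# A Short Proof of the Mixing Phases of the Glauber Dynamics on the $p$-Spin Curie-Weiss Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Samanta, Mukherjee and Zhang showed that the Glauber dynamics on the $p$-spin Curie-Weiss model mixes in time $\Theta(N\log N)$, $\Theta(N^{3/2})$ or $\exp(\Omega(N))$, according to the shape of a function $H_{\beta,h,p}$. We give a short, self-contained proof of this theorem. In the two polynomial phases we write down one explicit function of the magnetization whose one-step drift has constant order. Its range bounds the mixing time both from above and from below, so four bounds come from a single computation. The same lower bound, applied to a gambler's ruin function, gives the exponential phase.

## 1. Introduction

The $p$-spin Curie-Weiss model is the basic example of an Ising model in which spins interact in groups rather than in pairs. Fix an integer $p\ge3$, an inverse temperature $\beta>0$ and a field $h\in\mathbb R$, and put $\phi(x):=\beta x^p+hx$. The model is the probability measure
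$$\mathbb P_{\beta,h,p}(\boldsymbol x)\propto e^{N\phi(\bar x)},\qquad \boldsymbol x\in\mathcal C_N:=\{-1,1\}^N,\qquad \bar x:=\frac1N\sum_{i=1}^N x_i .$$

A step of the Glauber dynamics $\boldsymbol X^t$ selects a site $i$ uniformly and resamples its spin. Under the *heat-bath rule*, the new spin follows its conditional law given the others, and so has mean
$$\tanh\Big(\frac N2\Big[\phi\Big(\bar x+\frac{1-x_i}{N}\Big)-\phi\Big(\bar x-\frac{1+x_i}{N}\Big)\Big]\Big).$$
Under the *mean-field rule*, it has mean $\lambda(\bar x)$, where $\lambda(x):=\tanh\phi'(x)$. Samanta, Mukherjee and Zhang (2024) introduce the first rule and compute with the second, whose stationary law is not exactly $\mathbb P_{\beta,h,p}$. We treat both. For either rule, let
$$t_{\mathbf{mix}}(\epsilon):=\inf\Big\{t:\max_{\boldsymbol x\in\mathcal C_N}d_{\mathrm{TV}}\big(\mathbb P_{\boldsymbol x}(\boldsymbol X^t\in\cdot),\mathbb P_{\beta,h,p}\big)\le\epsilon\Big\}.$$

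For $p=2$ and $h=0$, the mixing time is exponential at low temperature (Griffiths, Weng and Langer, 1966), of order $N\log N$ at high temperature (Aizenman and Holley, 1987), and of order $N^{3/2}$ at criticality (Levin, Luczak and Peres, 2010). For more general mean-field models, Can, van der Hofstad and Kumagai (2021) and Jonasson (2026) prove cutoff when there is a single non-degenerate equilibrium, and slow mixing when there are several. Mikulincer and Piana (2024) prove slow mixing for the $p$-spin model at low temperature and zero field.

The phases of the $p$-spin model are described by the function
$$H(x)=H_{\beta,h,p}(x):=\phi(x)-\tfrac12\big\{(1+x)\log(1+x)+(1-x)\log(1-x)\big\},\qquad x\in[-1,1].$$
Since $H'(x)=\phi'(x)-\tanh^{-1}x$, all local maximizers of $H$ lie in $(-1,1)$. We keep the classification of Samanta, Mukherjee and Zhang (2024):

1. **$p$-locally regular points** ($\mathfrak R_p$): the only stationary point of $H$ is a local maximizer $m$, and $H''(m)<0$.
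2. **$p$-locally critical points** ($\mathfrak C_p$): $H$ has at least two local maximizers.
3. **$p$-special points** ($\mathfrak S_p$): $H$ has exactly one local maximizer $m$, and $H''(m)=0$.

In this paper, we reprove their theorem on the mixing time in these three regions, using only elementary facts about finite Markov chains.

## 2. Main Result

**Theorem 2.1** (Samanta, Mukherjee and Zhang, 2024, Theorem 2.1). *Let $\epsilon\in(0,\frac12)$ and $p\ge3$. Under either update rule, the following hold as $N\to\infty$.*

1. *If $(\beta,h)\in\mathfrak R_p$, then $t_{\mathbf{mix}}(\epsilon)=\Theta_\epsilon(N\log N)$.*
2. *If $(\beta,h)\in\mathfrak C_p$, then $t_{\mathbf{mix}}(\epsilon)\ge e^{\Omega_\epsilon(N)}$.*
3. *If $(\beta,h)\in\mathfrak S_p$, then $t_{\mathbf{mix}}(\epsilon)=\Theta_\epsilon(N^{3/2})$.*

The original proof treats the five bounds separately. It uses burn-in estimates modelled on DeMuse, Easlick and Yin (2019), a contracting coupling, coupon collecting, a bottleneck estimate and concave majorants. It also imports the limit theorems of Mukherjee, Son and Bhattacharya (2021) and the critical-temperature arguments of Levin, Luczak and Peres (2010).

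Our proof rests on one observation. Suppose that a function $F$ of the magnetization drifts towards zero at a speed bounded above and below by constants. The upper bound on the speed shows that chains started at the two extremes stay distinguishable for a time of order $\max|F|$. The lower bound shows that every chain reaches the zero of $F$ within a time of that order, which is enough for mixing. Lemma 3.3 exhibits such an $F$ for parts 1 and 3 at once.

Several ingredients are known. Ding, Lubetzky and Peres (2010) and Chen and Saloff-Coste (2013) showed that the mixing time of a lazy birth-and-death chain is governed by the hitting times of its stationary quantiles. Lemmas 3.1 and 3.2 are short substitutes for that principle which need no information about quantiles. They adapt the standard distinguishing-statistic and hitting-time arguments (Levin and Peres, 2017, Chapters 7 and 10). The coupling in Lemma 3.2 is that of Levin, Luczak and Peres (2010, Lemma 2.9), and bounding a hitting time by a drift inequality goes back to Foster (1953). Our contribution is the two-sided use of the function in Lemma 3.3, and the shorter proof that results.

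## 3. Proof of Theorem 2.1

Throughout, $N$ is large, and implicit constants depend only on $\beta,h,p$ unless marked with $\epsilon$. We write $a\asymp b$ for $a=\Theta(b)$.

Let $K(\boldsymbol x)$ be the number of $+1$ entries of $\boldsymbol x$, and let $c_k:=2k/N-1$. Under both rules, the selected spin $\sigma$ is flipped with a probability $f(k,\sigma)$ that depends only on $\sigma$ and $k=K(\boldsymbol x)$. By the mean value theorem, the new spin has mean $\lambda(\xi)$ for some $\xi\in[-1,1]$ within $2/N$ of $c_k$. Hence
$$f(k,\sigma)=\frac{1-\sigma\lambda(c_k)}2+O(1/N),\qquad \delta\le f(k,\sigma)\le1-\delta, \tag{3.1}$$
where $\delta:=\frac12(1-\tanh(p\beta+|h|))\in(0,\frac12)$. The dynamics is reversible with respect to
$$\pi(\boldsymbol x)\propto\prod_{k=0}^{K(\boldsymbol x)-1}\frac{f(k,-1)}{f(k+1,1)}, \tag{3.2}$$
and $\pi=\mathbb P_{\beta,h,p}$ under the heat-bath rule.

The process $K_t:=K(\boldsymbol X^t)$ is a birth-and-death chain on $\{0,\dots,N\}$. It moves up with probability $u_k:=(1-\frac kN)f(k,-1)$, moves down with probability $d_k:=\frac kNf(k,1)$, and holds with probability at least $\delta$. By (3.1),
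$$d_k-u_k=\frac{c_k-\lambda(c_k)}2+O(1/N). \tag{3.3}$$
Moreover, $\lambda(x)=\tanh(\tanh^{-1}x+H'(x))$, so $x-\lambda(x)$ has the sign of $-H'(x)$ on $(-1,1)$.

Let $Q$ be the transition matrix of $K_t$, and let $L:=Q-\mathrm{Id}$. Thus
$$LF(k)=u_k\big(F(k+1)-F(k)\big)-d_k\big(F(k)-F(k-1)\big),$$
where $u_N=d_0=0$.

### 3.1. Two general bounds

We begin with the inequality that gives all three lower bounds.

**Lemma 3.1.** *For every non-constant $F:\{0,\dots,N\}\to\mathbb R$,*
$$t_{\mathbf{mix}}(\epsilon)\ge\Big(\frac12-\epsilon\Big)\frac{\max F-\min F}{\max|LF|}.$$

*Proof.* We may assume that $\min F=0$, $\max F=1$, and $t:=t_{\mathbf{mix}}(\epsilon)<\infty$. Choose $\boldsymbol x,\boldsymbol y$ with $F(K(\boldsymbol x))=1$ and $F(K(\boldsymbol y))=0$. Each step changes the expectation of $F$ by at most $\max|LF|$. At time $t$, the laws of the chains started at $\boldsymbol x$ and $\boldsymbol y$ are within $2\epsilon$ of each other in total variation. Therefore
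$$1-2t\max|LF|\le\mathbb E_{\boldsymbol x}F(K_t)-\mathbb E_{\boldsymbol y}F(K_t)\le2\epsilon.\qquad\square$$

For the upper bounds, it is enough that $K_t$ quickly hits a single state. Let $\tau_z:=\min\{t\ge0:K_t=z\}$.

**Lemma 3.2.** *Suppose that, for some $z$, we have $\mathbb E_k\tau_z\le T$ for all $k$. Then for all $\boldsymbol x\in\mathcal C_N$ and all integers $s,t\ge1$,*
$$d_{\mathrm{TV}}\big(\mathbb P_{\boldsymbol x}(\boldsymbol X^{2t+s}\in\cdot),\pi\big)\le\frac T{\delta t}+Ne^{-2\delta s/N}.$$

*Proof.* We first mix the magnetization. Let $\nu$ be the law of $K$ under $\pi$, and let $\psi(k):=\mathbb E_k\tau_z$. The function $L\psi$ equals $-1$ away from $z$ and has $\nu$-mean zero, so $L\psi=\mathbf 1_z/\nu(z)-1$. By reversibility,
$$\frac{Q^t(z,k)}{\nu(k)}-1=\frac{Q^t(k,z)}{\nu(z)}-1=(Q^tL\psi)(k).$$
The matrix $Q$ is self-adjoint on $L^2(\nu)$. Its diagonal entries are at least $\delta$, so its eigenvalues $\theta$ lie in $[2\delta-1,1]$. The quantity $|\theta^t(1-\theta)|$ is at most $1/t$ if $\theta\ge0$, and at most $2e^{-2\delta t}\le1/(\delta t)$ if $\theta<0$. Hence
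$$2\,d_{\mathrm{TV}}(Q^t(z,\cdot),\nu)\le\|Q^tL\psi\|_{L^2(\nu)}\le\frac T{\delta t}.$$
From any state $k$, Markov's inequality gives $\mathbb P_k(\tau_z>t)\le T/t$. The strong Markov property at $\tau_z$ now yields
$$d_{\mathrm{TV}}(Q^{2t}(k,\cdot),\nu)\le\frac Tt+\frac T{2\delta t}\le\frac T{\delta t}.$$
We can thus couple $\boldsymbol X^{2t}$ with a sample from $\pi$ so that their values of $K$ agree, except with probability at most $T/(\delta t)$.

Next, we couple two configurations $\boldsymbol x,\boldsymbol y$ with $K(\boldsymbol x)=K(\boldsymbol y)=k$. The sites with $(x_i,y_i)=(1,-1)$ are as numerous as those with $(x_i,y_i)=(-1,1)$. Pair them off by an involution $i\mapsto i'$ that fixes all other sites, so that $y_{i'}=x_i$ for every $i$. Select $i$ uniformly and, with probability $f(k,x_i)$, flip both $x_i$ and $y_{i'}$.

Each configuration makes one step of the dynamics, and their values of $K$ stay equal. Their Hamming distance $\rho$ drops by $2$ if a flip occurs with $x_i\neq y_i$, and is otherwise unchanged. So each step multiplies $\mathbb E\rho$ by at most $1-2\delta/N$. After $s$ such steps, the configurations differ with probability at most $Ne^{-2\delta s/N}$. The copy started from $\pi$ still has law $\pi$, which proves the lemma. $\square$

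### 3.2. Proof of Theorem 2.1 for $p$-locally regular and $p$-special points

Let $r:=1$ on $\mathfrak R_p$ and $r:=3$ on $\mathfrak S_p$. A calculus exercise (Lemma A.1) shows that
$$\frac{x-\lambda(x)}{(x-m)^r}\asymp1\qquad\text{on }[-1,1]\setminus\{m\}. \tag{3.4}$$
Let $z$ be an integer nearest to $N(1+m)/2$. Put $w:=N^{r/(r+1)}$, so that $(w/N)^r=1/w$. This is the distance from $z$ at which drift overtakes diffusion. Define
$$g_j:=\Big(\frac N{j+w}\Big)^r,\qquad F(z):=0,\qquad F(z\pm j):=\pm(g_1+\dots+g_j).$$
Both $z$ and $N-z$ are of order $N$. Comparing the sum with an integral, we get
$$F(N)\asymp-F(0)\asymp T_N:=\begin{cases}N\log N&\text{if }r=1,\\ N^3/w^2=N^{3/2}&\text{if }r=3.\end{cases} \tag{3.5}$$

**Lemma 3.3.** *Uniformly in $k$, we have $-LF(k)\asymp1$ for $k>z$ and $LF(k)\asymp1$ for $k<z$. Also, $LF(z)=O(1)$.*

*Proof.* Let $k=z+j$ with $j\ge1$. Then $c_k-m\asymp j/N$ and $d_k\asymp1$, while $g_j/g_{j+1}-1\asymp1/(j+w)$. By (3.3) and (3.4),
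$$\frac{-LF(k)}{g_{j+1}}=(d_k-u_k)+d_k\Big(\frac{g_j}{g_{j+1}}-1\Big)=\Theta\Big(\frac{j^r}{N^r}+\frac1{j+w}\Big)+O\Big(\frac1N\Big).$$
The $\Theta$ term has order $1/w$ when $j\le w$, and order $(j/N)^r\ge1/w$ when $j\ge w$. In both cases it has the order of $1/g_{j+1}$, and it absorbs the error term because $w=o(N)$. Hence $-LF(k)\asymp1$.

For $k=z-j$, we have $LF(k)=u_kg_j-d_kg_{j+1}$, and the same computation applies with $u_k$ and $d_k$ exchanged. Finally, $LF(z)=(u_z-d_z)g_1=O(w/N)$. $\square$

By Lemma 3.3, $\max|LF|=O(1)$. Lemma 3.1 and (3.5) therefore give $t_{\mathbf{mix}}(\epsilon)=\Omega_\epsilon(T_N)$.

For the upper bound, note that $K_t$ cannot jump over $z$. By Lemma 3.3, there is thus a constant $\gamma>0$ such that $|F(K_t)|+\gamma t$, stopped at $\tau_z$, is a supermartingale. Consequently,
$$\mathbb E_k\tau_z\le T:=\max|F|/\gamma=O(T_N)\qquad\text{for all }k.$$
Apply Lemma 3.2 with $t=\lceil4T/(\delta\epsilon)\rceil$ and $s=\lceil\frac N{2\delta}\log\frac{4N}\epsilon\rceil$. At time $2t+s=O_\epsilon(T_N)$, the dynamics is within $\epsilon/2$ of $\pi$ from every starting point. Under the heat-bath rule $\pi=\mathbb P_{\beta,h,p}$, and under the mean-field rule $d_{\mathrm{TV}}(\pi,\mathbb P_{\beta,h,p})\to0$ (Lemma A.2). This proves parts 1 and 3. $\square$

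### 3.3. Proof of Theorem 2.1 for $p$-locally critical points

Let $m_1<m_2$ be local maximizers of $H$. The function $H'$ is analytic on $(-1,1)$ and not identically zero, so its zeros are isolated. Hence $H'<0$ just to the right of $m_1$, and $H'>0$ just to the left of $m_2$.

Fix closed intervals $J_1,J_2\subset(m_1,m_2)$ of positive length, with $J_1$ to the left of $J_2$, such that $H'<0$ on $J_1$ and $H'>0$ on $J_2$. By (3.3), there is a constant $\gamma>0$ such that
$$\frac{d_k}{u_k}\ge1+\gamma\quad\text{if }c_k\in J_1,\qquad\qquad\frac{u_k}{d_k}\ge1+\gamma\quad\text{if }c_k\in J_2. \tag{3.6}$$

Let $a:=\min\{k:c_k\in J_1\}$ and $b:=\max\{k:c_k\in J_2\}$. Define positive numbers $\Delta_a,\dots,\Delta_{b-1}$ with sum $1$ by the recursion
$$u_k\Delta_k=d_k\Delta_{k-1},\qquad a<k<b.$$
Let $F=0$ on $\{0,\dots,a\}$ and $F=1$ on $\{b,\dots,N\}$, with $F(k+1)-F(k)=\Delta_k$ in between. Then $LF$ vanishes except at $a$ and $b$, where $|LF(a)|\le\Delta_a$ and $|LF(b)|\le\Delta_{b-1}$.

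By (3.6), the increments grow by a factor of at least $1+\gamma$ at each of $\Omega(N)$ consecutive steps to the right of $a$. They do the same to the left of $b-1$. No increment exceeds $1$, so $\Delta_a$ and $\Delta_{b-1}$ are at most $e^{-\Omega(N)}$. Lemma 3.1 gives $t_{\mathbf{mix}}(\epsilon)\ge(\frac12-\epsilon)e^{\Omega(N)}$, which proves part 2. $\square$

## 4. Discussion

The regular and special phases differ in our proof only through the order $r$ to which $H'$ vanishes at its maximizer. In both, the mixing time has the order of $\sum_{j\le N}(N/(j+w))^r$. The factor $\log N$ in the regular phase is simply the divergence of the harmonic series. Monotonicity of the spin dynamics, which fails for odd $p$, is never used.

The method determines orders and does not locate a cutoff. We have not considered the other questions studied by Samanta, Mukherjee and Zhang (2024), namely the restricted dynamics and the curve on which $H$ has a stationary inflection point. Neither is part of Theorem 2.1.

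## Appendix A. Technical Results

The first lemma includes the location of the maximizer at a special point, which is known from Mukherjee, Son and Bhattacharya (2021). We give a direct derivation.

**Lemma A.1.** *On $\mathfrak R_p\cup\mathfrak S_p$, the point $m$ is the only stationary point of $H$, and (3.4) holds.*

*Proof.* We claim that $m$ is the only stationary point, and that $H'(x)\sim-\kappa(x-m)^r$ as $x\to m$ for some $\kappa>0$. On $\mathfrak R_p$ this is the definition.

On $\mathfrak S_p$ we have $H''(m)=0$, and also $H'''(m)=0$ because $m$ is a local maximizer. So $m$ is a multiple root of the polynomial
$$G(x):=(1-x^2)H''(x)=Ax^{p-2}(1-x^2)-1,\qquad A:=p(p-1)\beta .$$
The equation $G(m)=0$ forces $m^{p-2}>0$. Since $G'(x)=Ax^{p-3}(p-2-px^2)$, it follows that $m^2=1-2/p$ and $G''(m)=-2pAm^{p-2}<0$. Thus $H^{(4)}(m)<0$. Furthermore, $m$ maximizes $|x|^{p-2}(1-x^2)$ on $[-1,1]$, so $G\le G(m)=0$ there. As $G$ has finitely many roots, $H'$ is strictly decreasing. The claim follows.

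The ratio in (3.4) is continuous on $[-1,1]\setminus\{m\}$. It is positive inside $(-1,1)$ because $x-\lambda(x)$ has the sign of $-H'(x)$, and at $\pm1$ because $|\lambda|<1$. By the identity $\lambda(x)=\tanh(\tanh^{-1}x+H'(x))$, it tends to $\kappa(1-m^2)>0$ as $x\to m$. Compactness now gives (3.4). $\square$

The second lemma is needed only for the mean-field rule.

**Lemma A.2.** *On $\mathfrak R_p\cup\mathfrak S_p$, the stationary law $\pi$ of the mean-field rule satisfies $d_{\mathrm{TV}}(\pi,\mathbb P_{\beta,h,p})\to0$.*

*Proof.* Both measures have the form (3.2), with flip probabilities that agree up to factors $1+O(1/N)$ by (3.1). Hence $\pi/\mathbb P_{\beta,h,p}=R(K)$ for a function $R$ with $R(k+1)/R(k)=1+O(1/N)$. Since $\min R\le1$, the function $R$ is bounded by a constant, and is therefore $O(1/N)$-Lipschitz.

Let $K,K'$ be independent copies of the number of $+1$ entries under $\mathbb P_{\beta,h,p}$. Then
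$$2\,d_{\mathrm{TV}}(\pi,\mathbb P_{\beta,h,p})=\mathbb E\,|R(K)-\mathbb ER(K')|=O\big(\mathbb E|c_K-c_{K'}|\big).$$
By Stirling's formula, the probability that $K=k$ is proportional to $e^{NH(c_k)+O(\log N)}$, uniformly in $k$. Since $m$ is the unique maximizer of $H$, we have $c_K\to m$ in probability, and the right side tends to $0$. $\square$
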